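\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PW}{\mathcal{PW}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\di}{\,\mathrm{d}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Adaptive Ordering of the Samples\\ for System Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For signals in the Paley--Wiener space $\PW_\pi^1$, the sampling series that approximates the output of a stable linear time-invariant system can diverge strongly, so that no choice of truncation points helps. We study what happens if the order of the samples may be chosen. For every stable system and every signal there is an order, depending on both, in which the series converges uniformly on the real line. The error after $n$ terms is at most an absolute constant times the norm of the system times the error of best approximation of order $\lfloor n/4\rfloor$. The dependence on the signal cannot be removed in general. We construct a stable system for which every signal-independent sequence of finite sample sets exhausting the integers gives unbounded peak values for some signal, whatever the amount of oversampling.
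\end{abstract}

\section{Introduction}

A digital implementation of a linear time-invariant (LTI) system $T$ has to compute the output $Tf$ from samples of the input $f$. The standard tool is the series
\begin{equation}\label{eq:series}
\sum_{k\in\Z} f(k)\,h_T(t-k),
\end{equation}
where $h_T$ is the impulse response. If $T$ is the identity, this is the Shannon sampling series. For stable systems and bandlimited signals of finite energy, \eqref{eq:series} converges uniformly in every order of summation.

On the larger space $\PW_\pi^1$ the theory is dominated by negative results. Boche and Farrell \cite{BF} found a signal for which the peak value of the symmetric partial sums of the Shannon series tends to infinity. This is called strong divergence. Boche and M\"onich \cite{BM} proved strong divergence for the Hilbert transform, even with oversampling and a freely chosen kernel. They also proved it for the threshold operator, which takes the samples in the order of decreasing modulus.

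The last result suggests a question: is there a system and a signal for which \emph{every} order fails? We prove that there is not. For each stable LTI system and each $f\in\PW_\pi^1$, some rearrangement of \eqref{eq:series} converges uniformly on $\R$ to $Tf$. No sample is weighted or omitted, and no oversampling is needed. We also determine how the worst-case error depends on the distance from the natural order. In the opposite direction, we construct a system for which no signal-independent choice of finite sets exhausting $\Z$ keeps the approximations bounded for all signals. Thus adapting the order is sufficient for every system, and adaptivity is necessary for some.

Section~\ref{sec:notation} fixes the notation. In Section~\ref{sec:problem} we state the questions precisely and compare them with earlier work.

\section{Notation}\label{sec:notation}

For $\sigma>0$ and $p\in\{1,2\}$, the space $\PW_\sigma^p$ consists of the functions $f(t)=\frac1{2\pi}\int_{-\sigma}^{\sigma}\hat f(\omega)\e^{i\omega t}\di\omega$ with $\|f\|_{\PW_\sigma^p}^p=\frac1{2\pi}\int_{-\sigma}^\sigma|\hat f|^p<\infty$. They vanish at infinity. For $g\in\PW_\pi^2$ we have $\|g\|_\infty\le\|g\|_{\PW_\pi^1}\le\|g\|_2$, and the first inequality holds on all of $\PW_\pi^1$.

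The stable LTI systems $T$ on $\PW_\pi^1$ are the multipliers $\widehat{Tf}=\hat h_T\hat f$ with $\hat h_T\in L^\infty[-\pi,\pi]$, and $\|T\|=\|\hat h_T\|_\infty$; see \cite{BM}. The Hilbert transform $H$ has the impulse response $(1-\cos\pi t)/(\pi t)$.

Let $\sinc t=\sin(\pi t)/(\pi t)$ and $x_+=\max\{x,0\}$. For $N\ge0$ we put
\[
E_N(f)=\inf_{c_k\in\C}\Bigl\|f-\sum_{|k|<N}c_k\sinc(\cdot-k)\Bigr\|_{\PW_\pi^1}.
\]
This is the error of best $L^1$-approximation of $\hat f$ by trigonometric polynomials of degree less than $N$. It decreases to zero, and $|f(k)|\le E_N(f)$ for $|k|\ge N$.

For a sequence $q$ on $\Z$ let $\hat q(\omega)=\sum_kq(k)\e^{-ik\omega}$. For integers $N\ge0$ and $D\ge1$, the de la Vall\'ee Poussin window is
\begin{equation}\label{eq:window}
v_{N,D}(k)=\min\Bigl\{1,\Bigl(1-\frac{|k|-N}{D}\Bigr)_+\Bigr\},\qquad
\hat v_{N,D}(\omega)=\frac{\sin\frac{(2N+D)\omega}2\,\sin\frac{D\omega}2}{D\sin^2\frac\omega2}.
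\end{equation}
In particular, $\hat v_{0,D}\ge0$ is the Fej\'er kernel, and $v_{D,D}=2v_{0,2D}-v_{0,D}$.

We write $|\cdot|$ for the Euclidean norm of vectors and tensors, $e_k$ for the coordinate vectors, $G$ for a standard Gaussian vector, and $\T$ for the unit circle. The letter $C$ denotes absolute constants, which may change from line to line.

\section{Problem Formulation and Discussion}\label{sec:problem}

\subsection{Adaptive and Non-Adaptive Choice of the Samples}

For a finite set $\Lambda\subset\Z$ let
\[
(T_\Lambda f)(t)=\sum_{k\in\Lambda}f(k)\,h_T(t-k).
\]
A \emph{selection} is a sequence $\{\Lambda_n\}_{n\in\N}$ of finite subsets of $\Z$ such that every integer lies in all but finitely many of them. It is an \emph{ordering} if $\Lambda_n\subset\Lambda_{n+1}$ and $\Lambda_n$ has $n$ elements for every $n$. Orderings correspond to rearrangements of \eqref{eq:series}.

Questions Q1 and Q2 of \cite{BM} concern selections by symmetric intervals, chosen with and without knowledge of the signal. We drop the restriction to intervals. Let $T$ be a stable LTI system.

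\medskip
\noindent\textbf{Question A:}\\
Does every $f\in\PW_\pi^1$ have an ordering with $\|Tf-T_{\Lambda_n}f\|_\infty\to0$?

\medskip
\noindent\textbf{Question B:}\\
Is there one selection with $\sup_n\|T_{\Lambda_n}f\|_\infty<\infty$ for all $f\in\PW_\pi^1$?

\medskip
Question A demands convergence of all partial sums of a rearranged series. Question B demands only boundedness, along sets that need not be nested and may grow arbitrarily fast. Nevertheless, the answer to A is positive for every $T$ (Theorem~\ref{th:main}), and the answer to B is negative for some $T$ (Theorem~\ref{th:negative}).

\subsection{Relation to Earlier Work}

Strong divergence in the natural order is surveyed in \cite{BP}. For the Shannon series it occurs for all nonzero signals of an infinite dimensional space \cite{BMT}. In \cite{BMgen}, series that converge for all stable systems are obtained by oversampling and by replacing the samples with more general measurements. The Ces\`aro means of \eqref{eq:series} also converge uniformly \cite{BM}, but they reweight the samples at every step.

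The closest results on rearrangements concern Fourier series. The link is the identity
\begin{equation}\label{eq:norm}
\sup_{\|f\|_{\PW_\sigma^1}\le1}|(T_\Lambda f)(t)|=\max_{|\omega|\le\sigma}\Bigl|\sum_{k\in\Lambda}h_T(t-k)\e^{ik\omega}\Bigr|.
\end{equation}
R\'ev\'esz \cite{Rev} showed that the Fourier series of every continuous function has a rearrangement with a uniformly convergent subsequence of partial sums. Castillo and Serra-Capizzano \cite{CS} recently solved Ul'yanov's problem by finding continuous functions whose partial sums are unbounded in every order. So the Fourier analogue of Question A has a negative answer, although the Ces\`aro means converge there too.

By \eqref{eq:norm}, the result of \cite{CS} yields a system for which no fixed \emph{ordering} works at $t=0$. It does not settle Question B. Indeed, if $\hat h_T$ is continuous and periodic, R\'ev\'esz's theorem provides a fixed \emph{selection} that works at $t=0$ for all signals. Our counterexample has such a transfer function, so the supremum over $t$ is essential.

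For Question A we follow R\'ev\'esz in rounding de la Vall\'ee Poussin weights to zeros and ones. The passage between signs and rearrangements is classical; see Pecherskii \cite{Pec}. Independent rounding and a union bound over $t$ lose a factor $\sqrt{\log N}$, which slowly decaying samples cannot absorb. The Koml\'os conjecture, proved by Guo, Fang, and Lu \cite{GFL}, removes this factor for a single sum. We have to control all partial sums, and the prefix version of that conjecture is false \cite{Kin}. We therefore prove a balancing lemma for seminorms, building on \cite{GFL,KL}. It applies here because a convolution matrix has square summable rows as well as columns.

\section{Behavior of the Adaptively Ordered Sampling Series}\label{sec:adaptive}

We measure the distance from the natural order as follows.

\begin{definition}
A \emph{look-ahead} is a sequence $d=\{d_N\}_{N\ge0}$ with $d_0=1$ and $d_{N+1}-d_N\in\{0,1\}$. By $\mathcal L_N(d)$ we denote the family of sets $\Lambda\subset\Z$ with
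\[
\{k:|k|<N\}\subset\Lambda\subset\{k:|k|<N+d_N\}.
\]
An ordering \emph{has look-ahead $d$} if each $\Lambda_n$ belongs to some $\mathcal L_N(d)$.
\end{definition}

\begin{theorem}\label{th:main}
Let $T$ be a stable LTI system, $f\in\PW_\pi^1$, and $d$ a look-ahead. There is an ordering, depending on $T$, $f$, and $d$, such that for every $n$ there is an $N$ with $\Lambda_n\in\mathcal L_N(d)$ and
\begin{equation}\label{eq:main}
\|Tf-T_{\Lambda_n}f\|_\infty\le C\,\|T\|\log\Bigl(2+\frac N{d_N}\Bigr)E_N(f).
\end{equation}
In particular, for every $T$ and $f$:
\begin{enumerate}
\item some ordering satisfies $\|Tf-T_{\Lambda_n}f\|_\infty\le C\|T\|E_{\lfloor n/4\rfloor}(f)$ for all $n$;
\item some ordering with a look-ahead $d_N=o(N)$, which depends on $f$, satisfies $\|Tf-T_{\Lambda_n}f\|_\infty\to0$.
\end{enumerate}
\end{theorem}

For $d_N=1$, inequality \eqref{eq:main} is Lebesgue's classical estimate with its factor $\log N$. A look-ahead proportional to $N$ removes the logarithm for every system.

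The proof uses two lemmas, which rest on the following known results.
\begin{itemize}
\item[(K1)] \cite[Lemma~1.4]{KL} Let $Y$ be a random vector in $\R^J$ with finitely many values, and let $v_1,\dots,v_m\in\R^J$. Suppose that, for every $k$, the laws of $Y$ and $Y+6v_k$ have total variation distance (half the $\ell^1$-distance) at most $1/3$. Then there are signs $\varepsilon_k$ such that $\E Y+\sum_k\varepsilon_kv_k$ lies in the convex hull of the values of $Y$.
\item[(K2)] \cite{Mau} The standard Gaussian measure $\gamma$ satisfies $\int\exp(\dist(x,A)^2/4)\di\gamma(x)\le1/\gamma(A)$ for all Borel sets $A$.
\item[(K3)] (Sudakov--Fernique, see \cite{Ver}.) If two finite centered Gaussian families satisfy $\E(\xi_s-\xi_{s'})^2\le\E(\eta_s-\eta_{s'})^2$ for all $s,s'$, then $\E\max_s\xi_s\le\E\max_s\eta_s$.
\end{itemize}

\begin{lemma}\label{le:signs}
Let $p_r$ be finitely many seminorms on $\R^J$ with $\E p_r(G)\le1$ for all $r$ and $\sum_rp_r(e_k)^2\le1$ for all $k$. Then there is an $\varepsilon\in\{-1,1\}^J$ with $p_r(\varepsilon)\le384$ for all $r$.
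\end{lemma}

As in \cite{SV,GFL}, we bound the effect of a translation by Fisher information. The distribution to which we apply this is the error in estimating a Gaussian vector from one noisy observation per seminorm.

\begin{IEEEproof}
We add the seminorms $x\mapsto|x_k|$ to the family, so that now $\sum_rp_r(e_k)^2\le2$. Let $\nu$ be the law of $\sqrt2G$, and put
\[
\Phi_r(x)=\Bigl(1-\frac{p_r(x)}{16}\Bigr)_+^2,\qquad F_r(x)=\int\Phi_r(x-z)\di\nu(z).
\]
The symmetric set $A=\{p_r\le4\}$ has $\gamma(A)\ge3/4$ and $\nu(A)\ge1/2$, by Markov's inequality. Write $x=a+b$ with $a\in A$ and $|b|=\dist(x,A)$. Then $\Phi_r(x-z)\ge1/4$ for $z\in b+A$, and
\[
\nu(b+A)=\e^{-|b|^2/4}\int_A\cosh\bigl(\langle b,y\rangle/2\bigr)\di\nu(y)\ge\tfrac12\e^{-|b|^2/4}.
\]
Hence $F_r>0$, and (K2) gives
\begin{equation}\label{eq:invF}
\int\frac{\di\gamma}{F_r}\le\frac8{\gamma(A)}\le16.
\end{equation}

Let $X$ have law $\gamma$. Given $X=x$, let the $Z_r$ be independent with laws $\Phi_r(x-z)\di\nu(z)/F_r(x)$, and write $Z=(Z_r)_r$. With respect to the product of Lebesgue measure and copies of $\nu$, the pair $(X,Z)$ has the density
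\[
\rho(x,z)=(2\pi)^{-J/2}\e^{-|x|^2/2}\prod_r\frac{\Phi_r(x-z_r)}{F_r(x)},
\]
which is locally Lipschitz in $x$. Fix $k$ and let $\partial=\partial/\partial x_k$. Almost surely,
\[
(\partial\log\rho)(X,Z)=-X_k+\sum_rS_r,\qquad S_r=\frac{\partial\Phi_r}{\Phi_r}(X-Z_r)-\frac{\partial F_r}{F_r}(X).
\]
Given $X$, the $S_r$ are independent and centered. Since $(\partial\Phi_r)^2\le\Phi_r\,p_r(e_k)^2/64$ almost everywhere, we have $\E[S_r^2\mid X]\le p_r(e_k)^2/(64F_r(X))$. With \eqref{eq:invF} we obtain
\[
\int|\partial\rho|=\E|\partial\log\rho|\le\Bigl(1+\frac14\sum_rp_r(e_k)^2\Bigr)^{1/2}\le\sqrt{3/2}.
\]
So the total variation distance between $(X,Z)$ and $(X+e_k/2,Z)$ is at most $\frac14\sqrt{3/2}<\frac13$.

Put $m(Z)=\E[X\mid Z]$ and $Y=X-m(Z)$. Applying the map $(x,z)\mapsto x-m(z)$ shows that $Y$ and $Y+e_k/2$ also have distance less than $1/3$. We have $p_r(X-Z_r)\le16$ almost surely, and so $p_r(m(Z)-Z_r)\le16$ by Jensen's inequality. Thus $p_r(Y)\le32$ for all $r$. In particular $Y$ is bounded, and $\E Y=0$.

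For $M\in\N$, the coordinatewise rounding $Y_M=\lfloor2MY\rfloor/(2M)$ has finitely many values, and this rounding commutes with translation by $e_k/2$. By (K1) with $v_k=e_k/12$, there is a sign vector $\varepsilon$ such that $\E Y_M+\varepsilon/12$ lies in the convex hull of the values of $Y_M$. One $\varepsilon$ occurs for infinitely many $M$. Passing to the limit gives $p_r(\varepsilon/12)\le32$.
\end{IEEEproof}

The second lemma turns a monotone summation method into an ordering.

\begin{lemma}\label{le:order}
Let $a_k\in\C$ and $\phi_k\in\PW_\pi^2$, $k\in\Z$, with $\|\sum_kc_k\phi_k\|_2\le B|c|$ for all finitely supported $c$. Let $0=w_{-1}\le w_0\le w_1\le\dots$ be finitely supported functions from $\Z$ to $[0,1]$ such that, for each $k$, $w_N(k)=1$ for large $N$. Let $b_0\ge b_1\ge\dots\ge0$ satisfy $|a_k|\le b_N$ whenever $w_{N-1}(k)<1$.

Then there is an ordering with the following property. For every $n$ there are an $N\ge0$ and a convex combination $w$ of $w_{N-1}$ and $w_N$ such that $\{w_{N-1}=1\}\subset\Lambda_n\subset\{w_N>0\}$ and
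\[
\Bigl\|\sum_{k\in\Lambda_n}a_k\phi_k-\sum_kw(k)a_k\phi_k\Bigr\|_\infty\le CBb_N.
\]
\end{lemma}

We round one binary digit at a time, as Lov\'asz, Spencer, and Vesztergombi \cite{LSV} do for a single vector. Using one sign per index along the whole path of weights keeps the sets nested.

\begin{IEEEproof}
We may assume $B>0$ and, after moving phases into $\phi_k$, that $a_k\ge0$. For $g\in\PW_\pi^2$, Bernstein's inequality gives $\|g\|_\infty\le2\sup_{l\in\Z}|g(l/4)|$, and Parseval's identity gives $\sum_l|g(l/4)|^2=4\|g\|_2^2$. The hypothesis implies $\|\phi_k\|_2\le B$ and $\sum_k|\phi_k(t)|^2\le B^2$ for all $t$. Let $(A_{rk})$ be the matrix whose rows are the real and imaginary parts of $\{\phi_k(l/4)/(2B)\}_k$, $l\in\Z$. All its rows and columns have Euclidean norm at most one.

We divide each segment $[w_{N-1},w_N]$ into finitely many pieces of $\ell^1$-length at most one, and traverse each piece by raising one coordinate at a time. This gives weights $0=u_0\le u_1\le\dots$, where consecutive weights differ in at most one coordinate, and nondecreasing indices $N(s)$ with $w_{N(s)-1}\le u_s\le w_{N(s)}$. Put $\beta_s=b_{N(s)}$, so that $a_k\le\beta_s$ whenever $u_s(k)<1$. Each $u_s$ is within $\ell^1$-distance one of a point $w$ of its segment, and $u_s=w$ on $\{w_{N(s)-1}=1\}$. Hence $\|\sum_k(u_s(k)-w(k))a_k\phi_k\|_\infty\le B\beta_s$.

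It now suffices to find nondecreasing maps $R_k\colon[0,1]\to\{0,1\}$ that fix $0$ and $1$ and satisfy
\begin{equation}\label{eq:round}
\Bigl|\sum_k\bigl(R_k(u_s(k))-u_s(k)\bigr)a_kA_{rk}\Bigr|\le C\beta_s\qquad\text{for all }r,s.
\end{equation}
Indeed, the sets $\{k:R_k(u_s(k))=1\}$ then increase from $\varnothing$ to $\Z$ by at most one element per step, and they define the desired ordering.

For each $k$ only finitely many values $u_s(k)$ occur, and each inequality in \eqref{eq:round} involves finitely many $k$. By a diagonal argument we may therefore consider only finitely many rows and the times $0\le s\le S$. Let $J$ be the size of the support of $u_S$, and choose $M$ with $2^M\ge J$.

For $m=M,\dots,0$ we construct nondecreasing maps $R_k^m\colon[0,1]\to2^{-m}\Z$ that fix $0$ and $1$. We start with $R_k^M(v)=2^{-M}\lfloor2^Mv\rfloor$, for which the left-hand side of \eqref{eq:round} is at most $\beta_s$. Let $m\ge1$. We obtain $R_k^{m-1}$ from $R_k^m$ by adding $2^{-m}\varepsilon_k$ to all values that are odd multiples of $2^{-m}$, with signs $\varepsilon_k$ to be chosen. This preserves monotonicity and the two fixed points.

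Let $\chi_s(k)\in\{0,1\}$ be the parity of $2^mR_k^m(u_s(k))$. It vanishes unless $0<u_s(k)<1$. So this step changes the sum in \eqref{eq:round} by
\[
2^{-m}\beta_s\sum_k\varepsilon_ky_s(k)A_{rk},\qquad y_s(k)=\min\{1,a_k/\beta_s\}\,\chi_s(k),
\]
where the minimum is read as $1$ if $\beta_s=0$. As a function of $s$, the minimum is nondecreasing, and $\chi_s(k)$ changes at most $2^m$ times. Thus $y_s(k)\in[0,1]$ has total variation at most $2^{m+1}$.

Consider the seminorms $p_r(x)=\max_s|\sum_kx_ky_s(k)A_{rk}|$. They satisfy $\sum_rp_r(e_k)^2\le\sum_rA_{rk}^2\le1$. For fixed $r$ put
\[
\xi_s=\sum_kG_ky_s(k)A_{rk},\qquad V_s=\sum_kA_{rk}^2\sum_{j<s}|y_{j+1}(k)-y_j(k)|\le2^{m+1}.
\]
Then $\xi_0=0$ and $\E(\xi_s-\xi_{s'})^2\le|V_s-V_{s'}|$. Comparing by (K3) with Brownian motion at the times $V_s$, we get
\[
\E p_r(G)\le2\,\E\max_s\xi_s\le2\sqrt{2^{m+1}}.
\]
Lemma~\ref{le:signs}, applied to $2^{-(m+3)/2}p_r$, gives signs for which the change is at most $C2^{-m/2}\beta_s$ for all $r$ and $s$. Summing over $m$ proves \eqref{eq:round} for $R_k=R_k^0$.
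\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
We apply Lemma~\ref{le:order} with $a_k=f(k)$, $\phi_k=h_T(\cdot-k)$, $B=\|T\|$, $w_N=v_{N,d_N}$, and $b_N=E_N(f)$. For each $n$ it gives $N$ and $w$ with $\Lambda_n\in\mathcal L_N(d)$ and
\[
\|T_{\Lambda_n}f-TP_wf\|_\infty\le C\|T\|E_N(f),\qquad P_wf=\sum_kw(k)f(k)\sinc(\cdot-k).
\]
On the Fourier side, $P_w$ is periodic convolution with $\hat w$. By \eqref{eq:window},
\[
|\hat v_{N,D}(\omega)|\le\min\{2N+D,\ \pi/|\omega|,\ \pi^2/(D\omega^2)\},\qquad|\omega|\le\pi,
\]
so this kernel has $L^1$-norm at most $C\log(2+N/D)$. Since $d_{N-1}\ge d_N/2$ for $N\ge1$, the norm of $P_w$ on $\PW_\pi^1$ is at most $C\log(2+N/d_N)$. Moreover, $w(k)=1$ for $|k|<N$, and hence $\|f-P_wf\|_{\PW_\pi^1}\le(1+\|P_w\|)E_N(f)$. This proves \eqref{eq:main}.

For 1) take $d_N=N+1$. Then $n\le4N+1$, so $N\ge\lfloor n/4\rfloor$. For 2) we may assume $f\ne0$. Write $E_N=E_N(f)$ and take $d_N=1+\lfloor\sum_{j=1}^NE_j/E_0\rfloor$. This is a look-ahead with $d_N=o(N)$ and $d_N\ge NE_N/E_0$. The right-hand side of \eqref{eq:main} is then zero or at most $C\|T\|E_N\log(2+E_0/E_N)$. It tends to zero because $N\to\infty$ as $n\to\infty$.
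\end{IEEEproof}

The logarithm in \eqref{eq:main} has the correct order, and no single look-ahead $d_N=o(N)$ serves all signals. This follows from the construction of Boche and M\"onich \cite{BM}, who treat symmetric intervals.

\begin{theorem}\label{th:sharp}
Let $d$ be a look-ahead with $d_N=o(N)$, let $\sigma\in(0,\pi]$, and let $\epsilon_N>0$ tend to zero. There is an $f\in\PW_\sigma^1$ with
\[
\lim_{N\to\infty}\frac1{\epsilon_N\log(2+N/d_N)}\ \min_{\Lambda\in\mathcal L_N(d)}\|H_\Lambda f\|_\infty=\infty.
\]
\end{theorem}

Taking $\epsilon_N=1/\log(2+N/d_N)$, we obtain one signal for which all orderings with look-ahead $d$ diverge strongly.

\begin{IEEEproof}
Let $\alpha_M=\sup_{j\ge M}\sqrt{\epsilon_j}$ and
\[
f(t)=2\sum_{M\ge1}(\alpha_M-\alpha_{M+1})\sinc^2\Bigl(\frac{\sigma t}{4\pi M}\Bigr).
\]
The $M$th squared sinc has norm one in $\PW_\sigma^1$ and is at least $1/2$ on $[-M,M]$. So $f\in\PW_\sigma^1$, $f\ge0$, and $f\ge\sqrt{\epsilon_N}$ on $[-N,N]$. For $\Lambda\in\mathcal L_N(d)$ all terms of $(H_\Lambda f)(N+d_N)$ are nonnegative. Those with $|k|<N$ contribute at least
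\[
\sqrt{\epsilon_N}\sum_{\substack{d_N<l<2N+d_N\\ l\text{ odd}}}\frac2{\pi l}\ \ge\ \frac{\sqrt{\epsilon_N}}\pi\log\frac{2N+d_N}{d_N+2}.
\]
Since $N/d_N\to\infty$, the last logarithm is asymptotic to $\log(2+N/d_N)$.
\end{IEEEproof}

\section{Oversampling with Kernels and Non-Equidistant Samples}

Let $a>1$, and let $\phi\in L^1(\R)$ be bandlimited to $a\pi$ with $\hat\phi=1/a$ on $[-\pi,\pi]$. By \cite{BM}, one signal makes $\sum_kf(k/a)(H\phi)(t-k/a)$ diverge strongly for all such $a$ and $\phi$. We can apply Theorem~\ref{th:main} to the signal $f(\cdot/a)$ and the transfer function $-i\sgn(\omega)\,a\hat\phi(a\omega)$. It shows that, for every $f\in\PW_\pi^1$, each of these series has a rearrangement that converges uniformly to $Hf$.

Next, let $\{t_k\}_{k\in\Z}\subset\R$ be a complete interpolating sequence for $\PW_\pi^2$. Such a sequence is separated, and the functions $\phi_k\in\PW_\pi^2$ with $\phi_k(t_l)=\delta_{kl}$ form a Riesz basis. In the natural order, $\sum_kf(t_k)T\phi_k$ diverges for some stable system and some signal, whatever the sequence and the amount of oversampling \cite[Theorem~2]{BMgen}. With oversampling, reordering removes this divergence too.

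\begin{theorem}\label{th:nonuniform}
Let $\{t_k\}$ and $\{\phi_k\}$ be as above and $0<\sigma<\pi$. For every stable LTI system $T$ and every $f\in\PW_\sigma^1$ there is an ordering with
\[
\lim_{n\to\infty}\Bigl\|Tf-\sum_{k\in\Lambda_n}f(t_k)T\phi_k\Bigr\|_\infty=0.
\]
\end{theorem}

\begin{IEEEproof}
Let $g_M(t)=\sinc^2(t/M)$. For large $M$ we have $fg_M\in\PW_\pi^2$, and $fg_M\to f$ in $\PW_\pi^1$. The series $T(fg_M)=\sum_kg_M(t_k)f(t_k)T\phi_k$ converges in $\PW_\pi^2$, hence uniformly.

Start with $w_{-1}=0$. Given $w_{N-1}$, let $I$ be the union of its support and $\{|k|\le N\}$. Put $w_N=1$ on $I$, $w_N(k)=g_M(t_k)$ for the other $k$ with $|k|\le M'$, and $w_N=0$ elsewhere. Since $g_M(t_k)\to1$ for $k\in I$, we can choose first $M$ and then $M'$ so large that $\|Tf-\sum_kw_N(k)f(t_k)T\phi_k\|_\infty<2^{-N}$. Now we apply Lemma~\ref{le:order} to the functions $T\phi_k$, with $a_k=f(t_k)$ and $b_N=\sup_{|k|\ge N}|f(t_k)|\to0$.
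\end{IEEEproof}

\section{Behavior of Non-Adaptive Selections}\label{sec:negative}

We now turn to Question B.

\begin{theorem}\label{th:negative}
There is a stable LTI system $T$, with real impulse response and continuous $2\pi$-periodic transfer function, such that for every $\sigma\in(0,\pi]$
\[
\lim_{N\to\infty}\ \inf_{\substack{\Lambda\subset\Z\text{ finite}\\ \{-N,\dots,N\}\subset\Lambda}}\ \sup_{\|f\|_{\PW_\sigma^1}\le1}\|T_\Lambda f\|_\infty=\infty.
\]
\end{theorem}

Together with the Banach--Steinhaus theorem and Theorem~\ref{th:main}, this separates adaptive from non-adaptive processing.

\begin{corollary}\label{co:separation}
Let $T$ be this system and $\sigma\in(0,\pi]$. For every selection, $\limsup_n\|T_{\Lambda_n}f\|_\infty=\infty$ for all $f$ in a residual subset of $\PW_\sigma^1$. Yet every $f\in\PW_\sigma^1$ has an ordering along which $T_{\Lambda_n}f\to Tf$ uniformly on $\R$.
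\end{corollary}

The system is assembled from the following finite filters.

\begin{lemma}\label{le:filter}
For every $K>0$ there are $L\in\N$ and a sequence $q$, supported in $\{|k|<2L\}$ and with $\|\hat q\|_\infty\le5$, such that
\[
\max_{t\in\Z}\max_{\omega}\Bigl|\sum_{k\in\Lambda}q(t-k)\e^{ik\omega}\Bigr|>K
\]
for every finite $\Lambda\subset\Z$ that contains $L$ consecutive integers.
\end{lemma}

We choose $q$ at random. One $q$ has to work against exponentially many patterns that $\Lambda$ can have in a window of length $L$, and concentration alone is too weak for a union bound. We will show that each pattern either succeeds with probability less than $4^{-L}$, or lies in one of $\exp(O(L^{3/4}))$ clusters of small diameter.

Fix $K$, let $L$ be even, and put $\zeta=\e^{2\pi i/L}$. We index $\C^L$ by $\Z_L$ and identify it with $\R^{2L}$ by $\langle x,y\rangle=\operatorname{Re}\sum_jx_j\bar y_j$. The time-frequency shifts
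\[
(\tau c)_j=\alpha\,\zeta^{lj}c_{j-m},\qquad l,m\in\Z_L,\ \alpha\in\T,
\]
form a compact group of isometries. By $\E_\tau$ we denote the average over $l$, $m$, and $\alpha$, which is its Haar integral. Parseval's identity and polarization give
\begin{equation}\label{eq:moyal}
\E_\tau\langle x,\tau u\rangle\langle x,\tau c\rangle=\frac{|x|^2\langle u,c\rangle}{2L}.
\end{equation}
We also use the Gowers $U^3$-norm \cite{Gow} with counting measure,
\[
\|u\|_U^8=\sum_{j\in\Z_L}\sum_{h\in\Z_L^3}\prod_{s\in\{0,1\}^3}\mathcal C^{s_1+s_2+s_3}u_{j+s\cdot h}
=\frac1L\sum_{l,m}\Bigl|\sum_ju_j\bar u_{j-m}\zeta^{-lj}\Bigr|^4,
\]
where $\mathcal C$ is complex conjugation. It is a norm, and
\begin{equation}\label{eq:gowers}
\E_\tau\langle u,\tau u\rangle^4\le\|u\|_U^8/L.
\end{equation}
We need two more known results.
\begin{itemize}
\item[(K4)] A standard Gaussian vector conditioned on a convex body is distributed as a $1$-Lipschitz image of $G$ \cite{Caf}. Hence it satisfies the Poincar\'e inequality $\operatorname{Var}\Psi\le\E|\nabla\Psi|^2$, and $\Pr(\Psi\le\E\Psi-s)\le\e^{-s^2/(2\lambda^2)}$ for $\lambda$-Lipschitz $\Psi$ and $s>0$.
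\item[(K5)] (Dual Sudakov inequality \cite{PT}.) For any norm, the Euclidean unit ball can be covered by at most $\exp(C(\E\|G\|/\delta)^2)$ balls of radius $\delta$ in that norm.
\end{itemize}

Let $\mu$ be the standard Gaussian measure conditioned on the polydisc $\mathcal D=\{x:\max_j|x_j|\le1\}$. It is invariant under every $\tau$. Put
\[
Q_c=\{x\in\mathcal D:|\langle x,\tau c\rangle|\le K\text{ for all }\tau\}.
\]
We call $c$ \emph{heavy} if $|c|\le1$ and $\mu(Q_c)\ge4^{-L}$.

\begin{lemma}\label{le:heavy}
For every $\eta>0$ there is a $\delta=\delta(K,\eta)>0$, independent of $L$, such that $|\langle u,c\rangle|\le\eta$ whenever $c$ is heavy, $|u|\le1$, and $\|u\|_U\le\delta$.
\end{lemma}

\begin{IEEEproof}
Let $X$ have the law $\mu$ conditioned on $Q_c$. It is symmetric, and (K4) applies to it. The Lebesgue density of $\mu$ is at most one, and the ball of radius $\sqrt{L/70}$ in $\R^{2L}$ has volume at most $(\e\pi/70)^L\le8^{-L}$. So $X$ lies in this ball with probability at most $2^{-L}$, and $\E|X|^2\ge L/140$. Put
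\[
U_\tau=\langle X,\tau u\rangle,\qquad Y_\tau=\langle X,\tau c\rangle,\qquad b_\tau=\E\,U_\tau Y_\tau.
\]
Both variables are centered with variance at most one, and $|Y_\tau|\le K$. By \eqref{eq:moyal},
\begin{equation}\label{eq:cov}
|\langle u,c\rangle|\le280\,\E_\tau|b_\tau|.
\end{equation}

First we bound the cumulants of $X$, by the known device of iterating the Poincar\'e inequality along Appell polynomials. Let $\psi(\theta)=\log\E\,\e^{\langle\theta,X\rangle}$, and define the symmetric tensors
\[
\kappa_j=D^j\psi(0),\qquad P_j(x)=D_\theta^j\,\e^{\langle\theta,x\rangle-\psi(\theta)}\big|_{\theta=0}.
\]
We have $P_0=1$. For $j\ge1$, differentiating $\E\,\e^{\langle\theta,X\rangle-\psi}=1$ and $\E\,X\e^{\langle\theta,X\rangle-\psi}=\nabla\psi$ gives $\E P_j(X)=0$ and $\E\,X\otimes P_j(X)=\kappa_{j+1}$. For a symmetric tensor $A$ of order $j$ we have $\partial_k\langle A,P_j\rangle=j\langle A(e_k,\cdot),P_{j-1}\rangle$. By (K4) and induction, $\E\langle A,P_j(X)\rangle^2\le(j!)^2|A|^2$. For $A=\kappa_{j+1}(e_k,\cdot)$ this yields $|A|^2=\E\langle X,e_k\rangle\langle A,P_j(X)\rangle\le j!\,|A|$. Summing over the $2L$ real coordinates, we get
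\begin{equation}\label{eq:cumulant}
|\kappa_{j+1}|^2\le2L(j!)^2.
\end{equation}

Next let $j\ge2$ and $y\in\{u,c\}$. Put $A_\tau=\tau y\otimes(\tau u)^{\otimes j}$ and $\Gamma(\tau)=\langle\kappa_{j+1},A_\tau\rangle$. This is the joint cumulant of $\langle X,\tau y\rangle$ and $j$ copies of $U_\tau$. We have $\E_\tau\Gamma^2\le|\kappa_{j+1}|\,|\E_\tau\Gamma(\tau)A_\tau|$. The inequality $2|\Gamma(\tau)\Gamma(\tau')|\le\Gamma(\tau)^2+\Gamma(\tau')^2$ and group invariance give
\[
|\E_\tau\Gamma(\tau)A_\tau|^2\le\E_\tau\Gamma^2\cdot\E_\tau\bigl(|\langle y,\tau y\rangle|\,|\langle u,\tau u\rangle|^j\bigr).
\]
By Cauchy--Schwarz, \eqref{eq:moyal}, and \eqref{eq:gowers}, the last average is at most $(2L)^{-1/2}(\delta^8/L)^{1/2}$. Combining this with \eqref{eq:cumulant}, we obtain the dimension-free bound
\begin{equation}\label{eq:small}
\E_\tau\Gamma^2\le\sqrt2\,(j!)^2\delta^4.
\end{equation}

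Finally, let $\eta'=\eta/560$ and $m_p=(2p-1)!!$. Choose $p\ge2$ with $4Km_p^{-1/(2p)}<\eta'$. Suppose that, for some $\tau$, all the cumulants above with $2\le j\le2p-1$ have modulus at most $\Delta\le1$. With $v=\E U_\tau^2$, the moment-cumulant formula gives
\[
\E\,Y_\tau U_\tau^{2p-1}=m_pb_\tau v^{p-1}+O_p(\Delta),\qquad\E\,U_\tau^{2p}=m_pv^p+O_p(\Delta).
\]
Assume $|b_\tau|\ge\eta'$, so that $\eta'^2\le v\le1$. If $\Delta$ is small enough in terms of $p$ and $\eta'$, then $|Y_\tau|\le K$ and H\"older's inequality imply
\[
\tfrac12m_p|b_\tau|v^{p-1}\le K(2m_pv^p)^{1-1/(2p)}.
\]
This gives $|b_\tau|\le4Km_p^{-1/(2p)}<\eta'$, a contradiction. We fix such a $\Delta$. By \eqref{eq:small} and Markov's inequality, we can choose $\delta=\delta(K,\eta)$ such that the supposition fails only on a set of $\tau$ of measure at most $\eta'$. Then $\E_\tau|b_\tau|\le2\eta'$, and \eqref{eq:cov} completes the proof.
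\end{IEEEproof}

Let $W(k)=v_{0,L/2}(k-L/2)$ be the triangle on $[0,L]$. For $S\subset\{0,\dots,L-1\}$ define
\[
c_j^S=\frac1L\sum_{k\in S}W(k)\zeta^{jk},\qquad j\in\Z_L.
\]
Then $|c^S|\le1$ and $0\le c_0^S\le1/2$. We call $S$ \emph{transitional} if $|c_0^S-1/\pi|\le2/L$.

The next lemma uses that $1/\pi$ is irrational. Its proof belongs to the circle of ideas around the idempotent theorem; compare \cite{GK}. An irrational limiting proportion is played against rationality in the same way in \cite{CS}.

\begin{lemma}\label{le:tail}
There is a $\beta=\beta(K)>0$ such that $\int(|\langle x,c^S\rangle|-K)_+\di\mu(x)\ge\beta$ for all sufficiently large even $L$ and all transitional $S$.
\end{lemma}

\begin{IEEEproof}
Otherwise the integral tends to zero for a sequence of transitional sets with $L\to\infty$. List $\Z_L$ as $j_1,\dots,j_L$ in such a way that the numbers $a_n^L=c^S_{j_n}$ decrease in modulus. For $n>L$ put $a_n^L=0$ and $j_n=0$. Then $|a_n^L|\le n^{-1/2}$. Along a subsequence, $a_n^L\to a_n$ for all $n$, and $|c^S|^2\to\sum_n|a_n|^2+s^2$ for some $s\ge0$.

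Under $\mu$, the variable $\langle x,c^S\rangle$ has the law of $\sum_n|a_n^L|\xi_n$, where the $\xi_n$ are independent copies of a fixed symmetric variable with support $[-1,1]$. As characteristic functions show, it converges in law to the sum of $\sum_n|a_n|\xi_n$ and an independent centered Gaussian of variance $s^2\E\xi_1^2$. By our assumption, the limit is bounded by $K$ almost surely. This forces $s=0$ and $\sum_n|a_n|\le K$. In particular, $a^L\to a$ in $\ell^2$.

Let $k$ be uniform on $\{0,\dots,L-1\}$, and put
\[
z=(z_0,z_1,z_2,\dots)=(\zeta^k,\zeta^{-j_1k},\zeta^{-j_2k},\dots)\in\T^{\N_0}.
\]
The Fourier transform of the law of $z$ is the indicator of a subgroup of the dual group, and this property passes to pointwise limits. Hence, along a further subsequence, the law converges weakly to the Haar measure of a closed subgroup $\mathcal G$. Under this measure $z_0$ is uniform on $\T$.

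The function $g(z)=\sum_{n\ge1}a_nz_n$ is continuous. Fourier inversion gives $W(k)1_S(k)=\sum_{n=1}^La_n^Lz_n$, and so
\[
\E|W(k)1_S(k)-g(z)|\le\|a^L-a\|_{\ell^2}+\sum_{n>L}|a_n|\to0.
\]
Moreover, $W(k)=\varphi(z_0)$ for a fixed continuous function $\varphi$ on $\T$, which has mean $1/2$ and vanishes only at $1$. It follows that $\int_{\mathcal G}g=1/\pi$ and $\int_{\mathcal G}\min\{|g|,|g-\varphi(z_0)|\}=0$. By continuity, $g(z)\in\{0,\varphi(z_0)\}$ everywhere on $\mathcal G$.

Let $\mathcal G_0=\{z\in\mathcal G:z_0=1\}$. The average of $g$ over the coset $z\mathcal G_0$ is a continuous function $\bar g(z_0)$ on $\mathcal G/\mathcal G_0=\T$. If $z_0\ne1$, then $y\mapsto g(zy)/\varphi(z_0)$ is a continuous indicator function on $\mathcal G_0$. By uniform continuity it is invariant under an open subgroup, which has finite index. Hence its mean $\bar g(z_0)/\varphi(z_0)$ is rational. Since $\T\setminus\{1\}$ is connected, this mean is a constant $r\in\mathbb Q$. Therefore $1/\pi=r/2$, which is impossible.
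\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{le:filter}]
We first show that, for large even $L$, some $x\in\mathcal D$ lies in no $Q_{c^S}$ with $S$ transitional. The sets $Q_{c^S}$ with $c^S$ not heavy have total measure at most $2^L4^{-L}$.

Take $\beta$ from Lemma~\ref{le:tail}, and $\delta$ from Lemma~\ref{le:heavy} with $\eta=\beta^2/16$. In the expansion of $\E\|G\|_U^8$, a term vanishes unless $s\cdot h=0$ for some $s\ne0$. At most $7L^3$ terms remain, so $\E\|G\|_U\le CL^{3/8}$. By (K5), at most $\exp(CL^{3/4}/\delta^2)$ balls of $U$-radius $\delta$ cover the Euclidean unit ball. If $c$ and $c'$ are heavy and lie in the same ball, Lemma~\ref{le:heavy} applies to $u=(c-c')/2$ and gives
\[
|c-c'|^2=2\langle u,c\rangle-2\langle u,c'\rangle\le4\eta=\beta^2/4.
\]
From each ball that contains a heavy $c^S$ with $S$ transitional, we pick one such vector as a representative.

Put $\Psi_c(x)=\E_\tau(|\langle x,\tau c\rangle|-K)_+$ for $|c|\le1$. By \eqref{eq:moyal}, $\Psi_c$ is $(2L)^{-1/2}$-Lipschitz, and $|\Psi_c-\Psi_{c'}|\le|c-c'|$ on $\mathcal D$. Since $\Psi_c$ vanishes on $Q_c$, we have $Q_c\subset\{\Psi_{c'}\le\beta/2\}$ whenever $c'$ represents $c$. Lemma~\ref{le:tail} and the invariance of $\mu$ give $\int\Psi_{c'}\di\mu\ge\beta$. By (K4), $\mu(\Psi_{c'}\le\beta/2)\le\e^{-\beta^2L/4}$. Altogether,
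\[
\mu\Bigl(\bigcup_{S\text{ transitional}}Q_{c^S}\Bigr)\le2^{-L}+\exp\Bigl(\frac{CL^{3/4}}{\delta^2}-\frac{\beta^2L}4\Bigr)<1
\]
for large $L$. We fix an $x\in\mathcal D$ outside this union and define
\[
q(k)=v_{L,L}(k)\,\frac1L\sum_{j\in\Z_L}x_j\zeta^{jk}.
\]
The average $\frac1L\sum_j\hat v_{0,D}(\omega-2\pi j/L)$ equals $1$ for $D=L$ and is at most $2$ for $D=2L$. Hence $\|\hat q\|_\infty\le5$.

Now let $\Lambda$ be finite and contain $L$ consecutive integers. As $n$ runs through $\Z$, the number $\frac1L\sum_kW(k)1_\Lambda(k+n)$ takes the values $1/2$ and $0$, and it changes by at most $2/L$ per step. The assertion is invariant under translations of $\Lambda$, so we may assume that $S=\Lambda\cap[0,L)$ is transitional. For $t,m\in\{0,\dots,L-1\}$ we have
\[
\sum_{k\in\Lambda}W(k)q(t-k)\zeta^{mk}=\sum_jx_j\zeta^{jt}\,\overline{c^S_{j-m}}.
\]
Since $x\notin Q_{c^S}$, this exceeds $K$ in modulus for some $t$ and $m$. Inserting $W(k)=\frac1{2\pi}\int_{-\pi}^\pi\hat W(\omega)\e^{ik\omega}\di\omega$ and using $\frac1{2\pi}\int_{-\pi}^\pi|\hat W|=1$ proves the lemma.
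\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:negative}]
For $m\in\N$ let $q_m$ and $L_m$ be given by Lemma~\ref{le:filter} with $K=8^m$. The real and imaginary parts of $4^{-m}q_m(k)\e^{2\pi ijk/m}$, $0\le j<m$, will be called the $2m$ blocks of level $m$. We translate the blocks so that the intervals of radius $4L_m$ around their centers are pairwise disjoint, over all levels. Let $h$ be their sum. Since $\sum_m10m4^{-m}<5$, the function $\hat h$ is continuous and periodic with $\|\hat h\|_\infty\le5$. It defines a stable LTI system $T$ with real impulse response and $h_T(k)=h(k)$.

Fix $\sigma$, let $m\ge2\pi/\sigma$, and let $\Lambda$ be a finite set containing $L_m$ consecutive integers. Multiplication of $q_m(k)$ by $\e^{2\pi ijk/m}$ shifts the maximizing frequency in Lemma~\ref{le:filter} by $2\pi j/m$. Hence there are a translated block $b$ of level $m$, a $t\in\Z$, and an $\omega_0$ with $|\omega_0|\le\pi/m\le\sigma/2$ such that
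\[
\Bigl|\sum_{k\in\Lambda}b(t-k)\e^{ik\omega_0}\Bigr|\ge2^{m-1}.
\]
Let $n_0$ be the center of $b$ and $R=2L_m$. Then $b=v_{R,R}(\cdot-n_0)\,h$. With $F(\omega)=\sum_{k\in\Lambda}h(t-k)\e^{ik\omega}$ it follows that
\[
2^{m-1}\le\frac1{2\pi}\int_{-\pi}^\pi|\hat v_{R,R}(\lambda)|\,|F(\omega_0-\lambda)|\di\lambda
\le3\max_{|\omega|\le\sigma}|F(\omega)|+\frac{10}{\sin^2(\sigma/4)}.
\]
For $|\lambda|\le\sigma/2$ we used $\frac1{2\pi}\int|\hat v_{R,R}|\le3$. For the remaining $\lambda$ we used $|\hat v_{R,R}(\lambda)|\le2/\sin^2(\sigma/4)$ and $\frac1{2\pi}\int|F|\le\|h\|_{\ell^2}\le5$. Since $m$ can be taken arbitrarily large, \eqref{eq:norm} proves the theorem.
\end{IEEEproof}

\section{Discussion}

\subsection{Strong Divergence and Adaptivity}

In \cite{BM}, strong divergence expresses the failure of adaptive truncation. Theorems~\ref{th:main} and \ref{th:sharp} show how far this failure extends. For the Hilbert transform it survives every prescribed look-ahead $d_N=o(N)$. If $d_N$ is at least proportional to $N$, every stable system and every signal in $\PW_\pi^1$ admit a uniformly convergent ordering.

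Corollary~\ref{co:separation} also exhibits, for sampling series in the supremum norm, a phenomenon that \cite{BM} illustrates with conjugate Fourier series at a point. Each selection has a residual set of signals with unbounded approximations, and the intersection of these sets over all selections is empty.

\subsection{Final Remarks and Open Questions}

Our results are existence statements. We do not give an efficient algorithm for the ordering in Theorem~\ref{th:main}, and the compactness argument in Lemma~\ref{le:tail} gives no rate in Theorem~\ref{th:negative}. The divergence in Corollary~\ref{co:separation} is in the sense of the limit superior. We do not know whether there is a system for which every fixed ordering diverges strongly for some signal.

Finally, Theorem~\ref{th:negative} concerns a specially constructed system. It does not say that adaptivity is necessary for the identity or the Hilbert transform. It would be interesting to characterize the transfer functions for which Question B has a positive answer.

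\end{document}
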